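# A perfect example for the BFGS method with the fewest cyclic points

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai called a counter-example for the BFGS method perfect if all stepsizes equal one, each line search function is strongly convex and minimized by the unit step, and the objective function is a polynomial. His example has four variables and eight cyclic points, and he reported that his scheme does not allow six. This paper shows that the least number of cyclic points is four. In any dimension, and for any continuously differentiable function, the BFGS method with exact unit steps cannot approach a cycle of non-stationary points of period less than four. Period four is attained by a perfect example in four variables. It is also attained by a polynomial in three variables if strong convexity is required only on the segments traversed; the unit step is then still the first local minimizer and the unique global minimizer along each line.

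**Keywords** Unconstrained optimization · BFGS method · Non-convex function · Limit cycle

**Mathematics Subject Classification** 90C53 · 90C30

## 1 Introduction

To minimize $f\in C^1(\mathbb R^n)$, the BFGS method starts from a point $x_0$ and a positive definite matrix $H_0$ and computes

$$x_{k+1}=x_k-\alpha_kH_kg_k,\qquad H_{k+1}=\Big(I-\frac{\delta_k\gamma_k^T}{\delta_k^T\gamma_k}\Big)H_k\Big(I-\frac{\gamma_k\delta_k^T}{\delta_k^T\gamma_k}\Big)+\frac{\delta_k\delta_k^T}{\delta_k^T\gamma_k},\tag{1.1}$$

where $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$. The stepsize comes from a search on $\Psi_k(\alpha)=f(x_k-\alpha H_kg_k)$.

We call an infinite sequence (1.1) a *unit run* if

$$g_k\ne0,\qquad \alpha_k=1,\qquad g_{k+1}^T\delta_k=0\qquad\text{for all }k.\tag{1.2}$$

A run *fails* if $\liminf\|g_k\|>0$. It has $m$ *cyclic points* if $m$ is the least positive integer for which the limits $v_i=\lim_jx_{jm+i}$, $0\le i<m$, all exist. A repeated point is counted each time it occurs.

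Powell [10] found a failing run with eight cyclic points, using a line search that may select any local minimizer. Dai [1] reduced the number to six with Wolfe steps. Mascarenhas [4] obtained eight points in three variables with global line searches, and later an example with convex line search functions [5]. Dai [2] then gave a *perfect* example, that is, a failing run with the following properties.

(a) Every stepsize is one, and it satisfies the Armijo and Wolfe conditions with fixed constants.

(b) Every $\Psi_k$ is strongly convex on $\mathbb R$ and is minimized at $\alpha=1$.

(c) The function $f$ is a polynomial.

That example has four variables and tends to a regular octagon. Mascarenhas [6] obtained (a) and (b) with bounded level sets, using a non-polynomial function of nine variables and a cycle of period 576. Diao [3] recently treated arbitrary Wolfe constants with a smooth function of two variables, whose iterates tend to infinity.

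The last section of [2] discusses how small such examples can be. It reports that the consistency equations used there have a solution with seven cyclic points but none with six. It also asks whether the method converges in three variables when each stepsize is the first local minimizer of $\Psi_k$. We prove the following results.

**Theorem 1.1** *For any $n$ and any $f\in C^1(\mathbb R^n)$, a failing unit run with $m$ cyclic points has $m\ge4$.*

**Theorem 1.2** *There is a perfect example in four variables with four cyclic points. Its steps satisfy the Armijo condition with any constant in $(0,0.14]$.*

**Theorem 1.3** *There is a failing unit run in three variables with four cyclic points that satisfies* (a), (c) *and*

(b′) *every $\Psi_k$ is strongly convex on a neighbourhood of $[0,1]$, and $\alpha=1$ is its unique global minimizer on $\mathbb R$.*

Theorems 1.1 and 1.2 determine the least number of cyclic points of a perfect example. Theorem 1.3 answers the three-variable question negatively, even for polynomials and unit steps. Our steps and gradients are explicit in three variables and are obtained by a perturbation in four. The polynomials come from an approximation argument, and we do not bound their degrees.

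As in [1,2,4,10], we first prescribe self-similar steps and gradients and then interpolate. The use of three different decay rates follows Mascarenhas [6]. The new feature is the shape of the cycle: its points are collinear, and short and long steps alternate. Section 2 proves the lower bound and shows that four distinct cyclic points must be collinear. Section 3 finds the steps and gradients, and Sect. 4 builds the objective functions. Displayed decimals are rounded values of explicitly defined algebraic numbers.

## 2 Restrictions on the cyclic points

### 2.1 Unit stepsizes

For a unit run, put

$$\rho_k=-g_k^T\delta_k=\delta_k^T\gamma_k>0,\quad p_k=\frac{\delta_k}{\sqrt{\rho_k}},\quad r_k=\sqrt{\frac{\rho_{k+1}}{\rho_k}},\quad e_k=p_{k+1}-r_kp_k.$$

The first identity below is a rearrangement of [2, (2.23)].

**Lemma 2.1** *Every unit run satisfies*

$$H_{k+1}=H_k+p_{k+1}p_{k+1}^T-e_ke_k^T,\tag{2.1}$$

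$$H_{k+1}\succeq p_kp_k^T+p_{k+1}p_{k+1}^T,\tag{2.2}$$

$$\operatorname{tr}H_{k+1}^{-1}=\operatorname{tr}H_k^{-1}+(\|\gamma_k\|^2-\|g_k\|^2)/\rho_k.\tag{2.3}$$

*Proof* By (1.2), $g_k^TH_kg_{k+1}=0$. Applying the update (1.1) to $g_{k+1}$ gives

$$-\delta_{k+1}=H_kg_{k+1}-(g_{k+1}^TH_kg_{k+1})\,\delta_k/\rho_k.$$

Hence $g_{k+1}^TH_kg_{k+1}=\rho_{k+1}$, and so $H_k\gamma_k=(1+r_k^2)\delta_k-\delta_{k+1}$ and $\gamma_k^TH_k\gamma_k=\rho_k+\rho_{k+1}$. Substitution in (1.1) yields (2.1).

The relations $H_{k+1}^{-1}\delta_k=\gamma_k$ and $H_{k+1}^{-1}\delta_{k+1}=-g_{k+1}$ show that $p_k,p_{k+1}$ are orthonormal with respect to $H_{k+1}^{-1}$. This gives (2.2). Finally, the inverse form of the update is $H_{k+1}^{-1}=H_k^{-1}+(\gamma_k\gamma_k^T-g_kg_k^T)/\rho_k$. □

For a fixed vector $c$, write $\sigma_k=c^T\delta_k$ and $h_k=c^TH_kc\ge0$. Then (2.1) becomes

$$h_{k+1}-h_k=\frac{2\sigma_k\sigma_{k+1}}{\rho_k}-\frac{\rho_{k+1}\sigma_k^2}{\rho_k^2}.\tag{2.4}$$

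Note also that $\rho_k$ is bounded above whenever the iterates are bounded.

### 2.2 Short cycles

We combine (2.4) with a trace argument of the kind introduced by Powell [9]. For iterates that converge to a single point, see also Pu and Yu [7].

**Lemma 2.2** *A bounded failing unit run has at least three cluster points.*

*Proof* Suppose there are at most two, and assign to each iterate a nearest one. Call $k$ *long* if $x_k$ and $x_{k+1}$ are assigned different points. Along the other indices, $\delta_k\to0$ and $\gamma_k\to0$. Let

$$S_N=\sum_{k\le N}\rho_k^{-1},\qquad T_N=\sum_{k\le N,\ k\text{ long}}\rho_k^{-1}.$$

Then $S_N\to\infty$. Since $\operatorname{tr}H_{N+1}^{-1}\ge\|g_{N+1}\|^2/\rho_{N+1}$, summing (2.3) gives

$$\sum_{k\le N+1}\frac{\|g_k\|^2}{\rho_k}\le\operatorname{tr}H_0^{-1}+\sum_{k\le N}\frac{\|\gamma_k\|^2}{\rho_k}=O(T_N)+o(S_N).$$

The gradients are bounded away from zero, so $S_{N+1}\le CT_N$ for some $C$ and all large $N$. In particular there are two cluster points $v\ne v'$.

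Choose $c$ with $c^T(v-v')=1$. Then $|\sigma_k|\to1$ along the long indices and $\sigma_k\to0$ along the others. Two consecutive long steps go in opposite directions, so $\limsup\sigma_k\sigma_{k+1}\le0$. Summing (2.4) and using the Cauchy–Schwarz inequality, we obtain

$$h_{N+1}\le o(S_N)-\frac12\sum_{k\le N,\ k\text{ long}}\frac{\rho_{k+1}}{\rho_k^2}\le o(S_N)-\frac{T_N^2}{2S_{N+1}}\le o(S_N)-\frac{S_{N+1}}{2C^2}.$$

The right side is eventually negative, a contradiction. □

**Lemma 2.3** *Suppose a unit run has $m$ cyclic points, all distinct. Then $m\neq3$. If $m=4$, the points are collinear.*

*Proof* Put $\bar\sigma_i=c^T(v_{i+1}-v_i)$, with indices modulo $m$. We claim that no $c$ has the following property:

$$\text{all }\bar\sigma_i\ne0,\quad\text{and}\quad \bar\sigma_{i+1}/\bar\sigma_i\le-1\ \text{ whenever }\ \bar\sigma_{i-1}\bar\sigma_i>0.\tag{2.5}$$

Suppose that (2.5) holds. For large $k$, the numbers $q_k=\sigma_k^2/\rho_k$ are bounded away from zero. From (2.1) and (2.4),

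$$h_{k+1}-h_k\le q_{k+1},\qquad h_{k+1}-h_k\le2q_k\sigma_{k+1}/\sigma_k.$$

If $\bar\sigma_k\bar\sigma_{k+1}<0$, the second bound is below a fixed negative number. Otherwise, use the first bound at $k$ and the second at $k+1$ to get $h_{k+2}-h_k\le(-1+o(1))q_{k+1}$. Thus from every large index, $h_k$ falls by a fixed amount within two steps. This contradicts $h_k\ge0$ and proves the claim.

If $m=3$, choose $c$ with all $\bar\sigma_i\ne0$. Two of these numbers have the same sign and the third is minus their sum. So (2.5) holds, which is impossible.

Let $m=4$ and suppose the points are not collinear. One of the lines $v_0v_2$ and $v_1v_3$ contains neither of the other two points, since otherwise these lines would coincide. Say it is $v_0v_2$. Choose $c$ orthogonal to $v_2-v_0$ but not to $v_1-v_0$ or $v_3-v_0$. Then $\bar\sigma$ has the form $(u,-u,u',-u')$ with $uu'\ne0$, and (2.5) holds again. □

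*Proof of Theorem 1.1* A run with $m\le3$ has either at most two cluster points or three distinct cyclic points. Lemmas 2.2 and 2.3 exclude both cases. □

### 2.3 Regular polygons

The next result explains the barrier at six points met in [2].

**Proposition 2.4** *Suppose the cyclic points of a unit run are the consecutive vertices of a nondegenerate affine image of a regular $m$-gon. Then $m\ge6$. If in addition $\sum_k\|x_k-v_{k\bmod m}\|<\infty$ and the Armijo condition holds with a fixed constant, then $m\ge7$.*

*Proof* Let $\Pi:\mathbb R^n\to\mathbb R^2$ be a linear map that makes the polygon regular. Put $q_k=\|\Pi p_k\|^2$ and $u_k=\operatorname{tr}(\Pi H_k\Pi^T)-q_k$. By Lemma 2.1,

$$q_k\le u_{k+1}=u_k+q_k-\|\Pi e_k\|^2.$$

If $\theta_k$ is the angle between $\Pi\delta_k$ and $\Pi\delta_{k+1}$, then $\|\Pi e_k\|^2\ge2(1-\cos\theta_k)r_k\sqrt{q_kq_{k+1}}$. Hence, for large $k$,

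$$u_{k+1}\le u_k+\epsilon_kq_k,\qquad \epsilon_k=1-2(1-\cos\theta_k)\frac{\|\Pi\delta_{k+1}\|}{\|\Pi\delta_k\|}\longrightarrow2\cos\frac{2\pi}m-1.$$

For $m\le5$ the limit is negative. As $q_k$ is bounded away from zero, $u_k\to-\infty$, which is impossible.

For $m=6$, the summability assumption gives $\sum|\epsilon_k|<\infty$. Since $(1-|\epsilon_k|)u_{k+1}\le u_k$, both $u_k$ and $q_k$ are bounded. So $\rho_k$ is bounded away from zero. The Armijo condition then gives $f(x_k)\to-\infty$, although the iterates are bounded. □

## 3 Finding consistent steps and gradients

### 3.1 The form of the steps and gradients

We generate runs in factored form, in the spirit of Powell [11]. Take numbers $r_k>0$ and orthogonal matrices $U_k$ of order $n-1$. For scalars $p_k$ and vectors $\xi_k\in\mathbb R^{n-2}$, consider the recurrence

$$\binom{e_k}{\xi_{k+1}}=U_k\binom{p_{k-1}}{\xi_k},\qquad p_{k+1}=r_kp_k+e_k.\tag{3.1}$$

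Let $A_k$ be the matrix of the map $(p_k,p_{k-1},\xi_k)\mapsto(p_{k+1},p_k,\xi_{k+1})$. It has determinant $\pm1$.

Apply (3.1) to every row of a nonsingular matrix $W_0$, so that $W_{k+1}=W_kA_k^T$. The resulting columns are again denoted by $p_k$ and $e_k$, and we write $W_k=[\,p_k\ \ p_{k-1}\ \ \Xi_k\,]$. Define

$$\rho_0=1,\quad\rho_{k+1}=r_k^2\rho_k,\quad\delta_k=\sqrt{\rho_k}\,p_k,\quad H_k=W_kW_k^T,\quad g_k=-H_k^{-1}\delta_k.$$

**Lemma 3.1** *These matrices obey the update (1.1), and*

$$g_k^T\delta_{k-1}=0,\qquad g_k^T\delta_k=-\rho_k,\qquad g_k^T\delta_{k+1}=-\rho_{k+1}.\tag{3.2}$$

*Proof* We have $g_k^TW_k=(-\sqrt{\rho_k},0,\dots,0)$. So $g_k$ is orthogonal to $p_{k-1}$ and $\Xi_k$, and hence to $e_k$ and $\Xi_{k+1}$. This gives (3.2) and $\delta_k^T\gamma_k=\rho_k$.

Since $U_k$ is orthogonal, $H_k=p_kp_k^T+e_ke_k^T+\Xi_{k+1}\Xi_{k+1}^T$. The matrix $I-\delta_k\gamma_k^T/\rho_k$ annihilates $p_k$ and fixes $\Xi_{k+1}$. It maps $e_k$ to $p_{k+1}$, because $\gamma_k^Te_k=-\sqrt{\rho_{k+1}}$. Therefore the update of $H_k$ is $W_{k+1}W_{k+1}^T$. □

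From now on $r_k$ and $U_k$ have period two, and $k$ ranges over all integers. Put $\tau=r_0r_1$ and $K=A_1A_0$. Suppose the rows of $W_0$ are transposed eigenvectors of $K$, with eigenvalues $\kappa_i\ne1/\tau$. Set

$$M=\tau\operatorname{diag}(\kappa_i),\qquad x_0=(M-I)^{-1}(\delta_0+\delta_1),\qquad x_{k+1}=x_k+\delta_k.$$

Then $W_{k+2}=\tau^{-1}MW_k$, and consequently

$$\delta_{k+2}=M\delta_k,\qquad x_{k+2}=Mx_k,\qquad g_{k+2}=\tau^2M^{-1}g_k.\tag{3.3}$$

### 3.2 Choosing the parameters in three variables

Let $n=3$, $s_i=\sqrt{1-c_i^2}$ and

$$U_0=\begin{pmatrix}c_0&s_0\\s_0&-c_0\end{pmatrix},\qquad U_1=\begin{pmatrix}c_1&s_1\\-s_1&c_1\end{pmatrix}.$$

The characteristic polynomial of $K$ is $\kappa^3-\Sigma_1\kappa^2+\Sigma_2\kappa+1$, where

$$\begin{aligned}\Sigma_1&=\tau+c_0+c_1-c_0c_1,\\ \Sigma_2&=(1-\tau)c_0c_1-c_0-c_1-s_0s_1(r_0-r_1).\end{aligned}\tag{3.4}$$

We take

$$c_0=-\frac17,\quad c_1=-\frac14,\quad r_0=\frac{28}{5\sqrt5},\quad r_1=\frac{\sqrt5}8,\quad\text{so that}\quad\tau=\frac7{10},\quad\rho_1=\frac{784}{125}.\tag{3.5}$$

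Then $\Sigma_1=19/70$ and $\Sigma_2=-121/70$. The eigenvalues are $-1/\tau$, $1$ and $\tau$, so

$$M=\operatorname{diag}(-1,\tau,\tau^2).$$

Eliminating $\xi$ from (3.1) gives $s_0(e_1-c_1p_0)=s_1(p_{-1}-c_0e_0)$. For an eigenvector, $p_1=\kappa p_{-1}$ and $p_2=\kappa p_0$. It follows that $p_0\neq0$ and

$$\frac{r_0p_1}{p_0}=\frac{448\,\kappa(5\kappa+3)}{125\,(3\kappa+7)}.$$

Scale the three eigenvectors to have first entries $1,-1,-1$. This gives

$$\delta_0=(1,-1,-1)^T,\qquad\delta_1=\Big(\frac{3712}{475},-\frac{1792}{625},-\frac{224}{125}\Big)^T.\tag{3.6}$$

Three consecutive steps are linearly independent, as $s_0s_1\ne0$. So (3.2) determines the gradients:

$$g_0=\Big(-\frac{1995}{5066},\frac{100}{51},-\frac{1211}{894}\Big)^T,\qquad g_1=\Big(-\frac{2793}{10132},\frac{875}{204},-\frac{4081}{894}\Big)^T.\tag{3.7}$$

In coordinates $(t,y,z)$, the first two iterates are $x_0=(-a,\bar y,\bar z)$ and $x_1=(-b,\bar y-1,\bar z-1)$, where

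$$a=\frac{4187}{950}\approx4.407368,\quad b=a-1,\quad\bar y=\frac{4834}{375}\approx12.890667,\quad\bar z=\frac{1396}{255}\approx5.474510.$$

By (3.3), there are four cyclic points, located on the $t$-axis at $-a,-b,a,b$. The third component of $g_k$ alternates between two nonzero values.

### 3.3 A fourth variable

To obtain convexity on whole lines, we add a variable $w$ that separates the search lines while hardly affecting the gradients. Let $P$ be the larger root of

$$r_1^2P^2-2(r_0-r_1)P+r_0^2=0.\tag{3.8}$$

At the values (3.5) this root is simple. Denote the corresponding value of $r_0P$ by $\varpi\approx139.02$.

**Lemma 3.2** *For every small $\varepsilon>0$, there are data as in Sect. 3.1 with $n=4$ and $M=\operatorname{diag}(-1,\tau,\tau^2,-\tau)$, where $\tau=7/10$. As $\varepsilon\to0$, their first two steps and gradients tend to*

$$(\delta_0,1),\quad(\delta_1,\varpi),\qquad(g_0,0),\quad(g_1,0),\tag{3.9}$$

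*with $\delta_k$ and $g_k$ from (3.6) and (3.7).*

*Proof* Fix $\tau$ and $c_0$, and let $(r_0,c_1)$ vary near (3.5), with $r_1=\tau/r_0$. Then $P$ varies smoothly. Put $E_0=P-r_0$ and $E_1=-1-r_1P$. Equation (3.8) says that $E_0^2+E_1^2=P^2+1$. With $\zeta=(1+\varepsilon^2(P^2-E_0^2))^{1/2}$, each of the assignments

$$(-\varepsilon P,0,1)\mapsto(\varepsilon E_0,0,\zeta),\qquad(\varepsilon,0,\zeta)\mapsto(\varepsilon E_1,0,-1)\tag{3.10}$$

therefore preserves length.

At $\varepsilon=0$ they are realized by $\operatorname{diag}(U_0,1)$ and $\operatorname{diag}(U_1,-1)$. For small $\varepsilon$, follow each of these matrices by the plane rotation that takes the actual image to the required one. This gives orthogonal matrices that realize (3.10) and depend smoothly on $(r_0,c_1,\varepsilon)$. With them, (3.1) maps

$$(\varepsilon,-\varepsilon P,0,1)\mapsto(\varepsilon P,\varepsilon,0,\zeta)\mapsto(-\varepsilon,\varepsilon P,0,-1).$$

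So $-1$ is an eigenvalue of the new matrix $K$. The remaining cubic factor of its characteristic polynomial has constant term one, and at $\varepsilon=0$ its other coefficients are given by (3.4). There,

$$\frac{\partial\Sigma_1}{\partial r_0}=0,\qquad\frac{\partial\Sigma_1}{\partial c_1}=1-c_0\ne0,\qquad\frac{\partial\Sigma_2}{\partial r_0}=-s_0s_1\Big(1+\frac{\tau}{r_0^2}\Big)\ne0.$$

By the implicit function theorem, we can choose $r_0(\varepsilon)$ and $c_1(\varepsilon)$ so that the cubic keeps the roots $-1/\tau,1,\tau$.

All four eigenvalues are simple. Normalize the first three eigenvectors as before, and take $(\varepsilon,-\varepsilon P,0,1)$ as the fourth. The resulting initial matrix tends to $\operatorname{diag}(W_0,1)$, so the steps and gradients tend to the old ones with a zero appended. Finally, divide the fourth row by $\varepsilon$. The last components of the two steps become $1$ and $r_0P$, while those of the gradients are multiplied by $\varepsilon$. □

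## 4 Constructing the objective functions

In four variables we work with the limit data (3.9) until the last step of the proof. For these data, the $w$-coordinate of $x_0$ is $-(1+\varpi)/(1+\tau)\approx-82.37$.

### 4.1 The form of the objective function

Call a function *admissible* if it has the form

$$F=\lambda(t)z+\mu(t)y^2+\nu(t)yw+\omega(t)w^2,\tag{4.1}$$

with $\lambda,\mu,\omega$ even and $\nu$ odd. In three variables the last two terms are absent. Such a function satisfies $F(Mx)=\tau^2F(x)$.

Hence an admissible polynomial with the prescribed gradients at $x_0$ and $x_1$ has the prescribed gradient at every $x_k$. By Lemma 3.1, the data of Sect. 3.2, or those of Lemma 3.2 with $\varepsilon>0$, then form a failing unit run with four cyclic points.

Parametrize the line through $x_j$ and $x_{j+1}$ by its first coordinate, as $(t,y_j(t),z_j(t),w_j(t))$. Let $\phi_j(t)$ be the restriction of $F$ to this line. It is an affine reparametrization of $\Psi_j$, and

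$$\phi_{j+2}(-t)=\tau^2\phi_j(t).\tag{4.2}$$

So only $\phi_0$ and $\phi_1$ need to be controlled.

Small errors in the gradients at $x_0$ and $x_1$ are easy to remove. To add a vector $(d_1,d_2,d_3,d_4)$ to the gradient at one of these points, prescribe there

$$\lambda=d_3,\quad\mu=\frac{d_2}{2y},\quad\omega=\frac{d_4}{2w},\quad\mu'=\frac{d_1}{y^2},\quad\lambda'=\omega'=0.$$

Take $\nu=0$ and use cubic Hermite interpolation in $t^2$ at $a^2$ and $b^2$. We call the resulting admissible polynomial a *correction*. Its degree is bounded, and its coefficients tend to zero with the errors.

It is convenient to begin with functions that have corners at the *knots* $\pm a,\pm b$. We say that $\phi_j$ is *firmly convex* on an interval if both one-sided second derivatives are positive at every point of it, and $\phi_j'$ has a positive jump at every knot in it.

**Lemma 4.1** *Let $F$ be admissible, with continuous coefficients that are $C^2$ on each closed interval determined by the knots. Assume the following.*

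(i) *For $k=0,1$, the first component of $g_k$ lies in the closed interval between the one-sided $t$-derivatives of $F$ at $x_k$. Its other components equal the corresponding partial derivatives.*

(ii) *For $j=0,1$, $\phi_j$ is firmly convex on a compact interval $J_j\subseteq[-31,31]$.*

*Then there is an admissible polynomial with gradients $g_0,g_1$ at $x_0,x_1$ whose restrictions satisfy $\phi_j''>0$ on $J_j$. Its coefficient functions can be taken arbitrarily close to those of $F$, uniformly on $[-31,31]$.*

*Proof* Let $\chi$ be a smooth even probability density supported in $[-1,1]$, and put $\chi_\eta=\eta^{-1}\chi(\cdot/\eta)$. For a fixed odd polynomial $\psi$, replace each coefficient $V$ by

$$V_\eta(t)=(V*\chi_\eta)(t+\eta\psi(t)).$$

Parity is preserved, and $V_\eta\to V$ uniformly on compact sets as $\eta\to0$. At a knot $t_*$,

$$V_\eta'(t_*)\to V'(t_*-)+\big(V'(t_*+)-V'(t_*-)\big)\int_{-1}^{\psi(t_*)}\chi.$$

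By (i), we can choose $\psi(-a),\psi(-b)\in[-1,1]$ so that the gradients at $x_0,x_1$ tend to $g_0,g_1$.

Write $\phi_j=\sum_VQ_VV$, where the $Q_V$ are the monomials of (4.1) restricted to the line. Where the convolution does not meet a knot, the new second derivative differs from the old one by $o(1)$, uniformly. Where it meets a knot $t_*$, the new second derivative is a sum of three terms:

- a convex combination of $\phi_j''(t_*-)$ and $\phi_j''(t_*+)$;
- a uniform $o(1)$ term;
- a nonnegative multiple of $\sum_VQ_V(t)\big(V'(t_*+)-V'(t_*-)\big)$.

At $t=t_*$ the last sum is the jump of $\phi_j'$, so it is positive nearby if $t_*\in J_j$. Thus the new second derivatives have a positive lower bound on $J_j$ that is independent of small $\eta$.

Now approximate each $V_\eta$ in $C^2[-31,31]$ by a polynomial of the same parity, and add a correction. □

### 4.2 A function of three variables that meets (a), (b′) and (c)

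The gradients (3.7) prescribe the values $(\lambda_k,\mu_k)$ of $(\lambda,\mu)$ at $x_k$, and hence the function values $f_k$:

$$\lambda_0\approx-1.354586,\quad\mu_0\approx0.076054,\qquad\lambda_1\approx-4.564877,\quad\mu_1\approx0.180361,$$

$$f_0\approx5.22221,\qquad f_1\approx5.07523,\qquad f_2=\tau^2f_0\approx2.55888.$$

The Armijo ratios $(f_k-f_{k+1})/\rho_k$ therefore alternate between

$$d:=f_0-f_1\approx0.14698\qquad\text{and}\qquad(f_1-f_2)/\rho_1\approx0.401.\tag{4.3}$$

We define $F=\lambda z+\mu y^2$ in three pieces. For $|t|\le b$, take $(\lambda,\mu)=(\lambda_1,\mu_1)$. For $|t|\ge a$, take

$$\lambda=\lambda_0,\qquad\mu=\mu_0+\Lambda(e^{|t|-a}-1),$$

with $\Lambda$ large. On the remaining piece write $t=-a+\theta$, $0\le\theta\le1$, and extend by evenness. The two lines through $x_0$ are

$$(y_0,z_0)=(\bar y-\theta,\ \bar z-\theta),\qquad(y_{-1},z_{-1})=(\bar y+\beta_1\theta,\ \bar z+\beta_2\theta),$$

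where $\beta_1=76/145$ and $\beta_2=95/203$. We determine $\lambda$ and $\mu$ by prescribing $F$ on both:

$$\begin{aligned}\lambda z_0+\mu y_0^2&=A(\theta):=f_0-\frac{d\,\theta}{d+(1-d)\theta},\\ \lambda z_{-1}+\mu y_{-1}^2&=B(\theta):=f_0+\beta_3\theta^2.\end{aligned}\tag{4.4}$$

Here $\beta_3=\lambda_1(\bar z+\beta_2)+\mu_1(\bar y+\beta_1)^2-f_0\approx0.10820$.

**Lemma 4.2** *For large $\Lambda$, this function satisfies the assumptions of Lemma 4.1, with $J_0$ and $J_1$ neighbourhoods of $[-a,-b]$ and $[-b,a]$. On $[-31,31]$ we have $\phi_0(t)>f_1$ for $t\ne-b$, and $\phi_1(t)>f_2$ for $t\ne a$.*

*Proof* **Step 1: solving (4.4).** Put

$$E=(y_0/y_{-1})^2,\qquad D=Ez_{-1}-z_0,\qquad R=A-EB,$$

so that (4.4) gives $R=-\lambda D$. Let $\vartheta=-E'(0)=2(1+\beta_1)/\bar y\approx0.23647$. Differentiation shows that

$$0<E''\le\frac{2(1+\beta_1)^2+4\beta_1(1+\beta_1)}{\bar y^2}<0.048.$$

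Hence $1-\vartheta\theta\le E\le1-\vartheta\theta+0.024\,\theta^2$. With $D'(0)=1+\beta_2-\vartheta\bar z\approx0.17341$, this gives

$$D'(0)\theta-0.111\,\theta^2\le D\le D'(0)\theta+0.033\,\theta^2\le0.21\,\theta.\tag{4.5}$$

So $D>0$ on $(0,1]$, and $D$ has a simple zero at $0$, where $R$ also vanishes. Thus (4.4) has an analytic solution on $[0,1]$. At $\theta=1$ it equals $(\lambda_1,\mu_1)$, by the choice of $d$ and $\beta_3$.

The first two relations in (3.2) imply $\mu_0\bar y^2\vartheta+\lambda_0(1+\beta_2)=1$. Therefore

$$R'(0)=\vartheta f_0-1=-\lambda_0D'(0),$$

and the solution at $\theta=0$ is $(\lambda_0,\mu_0)$. The coefficients of $F$ are thus continuous.

We also need bounds on them. From $A\ge f_0-\theta+(1-d)\theta^2$ and $E\le1$,

$$R\ge R'(0)\theta+(1-d-0.024f_0-\beta_3)\theta^2\ge R'(0)\theta+0.61\,\theta^2.$$

By (4.5), $R-|\lambda_0|D\ge0.56\,\theta^2\ge2\theta D$. Consequently

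$$-\lambda\ge|\lambda_0|+2\theta,\qquad\mu=\frac{B-\lambda z_{-1}}{y_{-1}^2}\ge\frac{f_0+|\lambda_0|\bar z}{(\bar y+\beta_1)^2}>0.07.\tag{4.6}$$

**Step 2: first derivatives.** Since $A'(0)=-1=g_0^T\delta_0$, the right $t$-derivative of $F$ at $x_0$ is the first component of $g_0$. The left derivative is $-\Lambda\bar y^2$, which is smaller for large $\Lambda$. At $x_1$,

$$\phi_0'(-b-)=-d^2<0=g_1^T\delta_0<\frac{2793}{10132}=\phi_0'(-b+).$$

This proves (i). The jump of $\phi_j'$ at a knot is the jump of $\partial F/\partial t$ at the corresponding point. So the jumps are positive at both ends of each step.

The step from $x_1$ to $x_2$ also crosses the knot $b$. By (4.2), the jump there is positive because

$$\phi_{-1}'(-b-)=2\beta_3\approx0.21640,\qquad\phi_{-1}'(-b+)=\lambda_1\beta_2+2\mu_1(\bar y+\beta_1)\beta_1\approx0.40003.$$

**Step 3: second derivatives.** On $[-b,b]$, every $\phi_j$ is a strongly convex quadratic. Since $A'',B''>0$, we have $\phi_0''>0$ on $[-a,-b]$ and $\phi_1''>0$ on $[b,a]$. For $j=-1,0$,

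$$\phi_j''(-a-)=\Lambda\bar y(\bar y-4y_j')+2\mu_0(y_j')^2>0.$$

It remains to check $\phi_1''(-b-)$. Differentiating (4.4) at $\theta=1$ gives

$$4.47451\lambda'+141.388\mu'\approx-0.29726,\qquad5.94249\lambda'+179.957\mu'\approx-0.18363,$$

so $\lambda'\approx0.787$ and $\mu'\approx-0.0270$. With $y_1'=-266/725$ and $z_1'=-133/580$, we get

$$(\phi_1''-\phi_0'')(-b-)=2\lambda'(z_1'+1)+4\mu'(\bar y-1)(y_1'+1)+2\mu_1\big((y_1')^2-1\big)\approx0.088>0.$$

This proves (ii). It also proves the last two inequalities of the lemma on $[-a,b]$ for $\phi_0$, and on $[-b,a]$ for $\phi_1$.

**Step 4: the rest of the two lines.** For $0\le\theta\le1$ we have $y_0(a-\theta)>4$ and $z_0(a-\theta)<\theta-3.34$. By (4.6),

$$\phi_0(a-\theta)>0.07\cdot16+(1.35+2\theta)(3.34-\theta)>5.6>f_1.$$

At $t=-a+\theta$, the slopes in Step 3 give

$$z_1/z_0\le1-0.14(1-\theta),\qquad(y_1/y_0)^2\ge1-0.11(1-\theta).$$

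Since $\lambda<0<z_0$, it follows that $\phi_1\ge(y_1/y_0)^2\phi_0\ge0.89f_1>f_2$.

Finally, let $a\le|t|\le31$. Here $\phi_j$ is $\lambda_0z_j+\mu_0y_j^2$ plus $\Lambda$ times a nonnegative function, which vanishes only at $\pm a$ and at the zero of $y_j$. The values of $\phi_j$ at these points are as follows.

| | $t=-a$ | $t=a$ | zero of $y_j$ |
|---|---|---|---|
| $\phi_0$ | $f_0$ | $5.788$ | $10.05$, at $t\approx8.48$ |
| $\phi_1$ | $5.055$ | $f_2$ | $4.006$, at $t\approx29.00$ |

All exceed $f_{j+1}$ except $\phi_1(a)$, and there the function multiplying $\Lambda$ has a positive right derivative. By compactness, the required inequalities hold for large $\Lambda$. □

*Proof of Theorem 1.3* Apply Lemma 4.1 to $F$. The resulting polynomial has the values $f_k$ at the iterates, since these are determined by the gradients. On $J_j$, its restriction is strongly convex and stationary at $x_{j+1}$. If the approximation is close enough, the restriction exceeds $f_{j+1}$ by a fixed margin on the rest of $[-31,31]$.

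Now add $(t/30)^{2N}y^2$, together with a correction that restores the gradients. The added monomial is nonnegative and tends to zero in $C^2(J_j)$ as $N\to\infty$. The correction also tends to zero. So the properties above persist for large $N$.

For $|t|\ge31$, both $y_0^2$ and $y_1^2$ are bounded away from zero. There the monomial dominates all other terms when $N$ is large, so $\phi_j>f_{j+1}$. This gives (b′). Property (a) follows from (4.3) and $\Psi_k'(1)=0$. □

### 4.3 A function of four variables that meets (a), (b) and (c)

Regard $F$ as a function of $(t,y,z,w)$. It satisfies assumption (i) of Lemma 4.1 for the data (3.9). We now make $\phi_0$ and $\phi_1$ firmly convex on all of $[-31,31]$. By (4.2), it suffices to treat $\phi_{-1},\phi_0,\phi_1,\phi_2$ on $[-31,0]$.

We use an elementary fact. Let $Q$ be smooth on $[0,\ell]$ and positive on $(0,\ell]$, with $Q(0)>0$ or $Q'(0)>0$. For large $L$, the function $LQ+2Q'$ has a positive lower bound independent of $L$. Hence, for large $L$,

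$$\big((e^{Ls}-1)Q\big)''=Le^{Ls}(LQ+2Q')+(e^{Ls}-1)Q''>0\quad\text{on }[0,\ell].\tag{4.7}$$

*Proof of Theorem 1.2* **Step 1: the interval $[-a,-b]$.** Here all four functions $y_j$ are positive. The ratios $\varrho_j=w_j/y_j$ are linear fractional, with the following end values.

| | $\varrho_1$ | $\varrho_0$ | $\varrho_{-1}$ | $\varrho_2$ |
|---|---|---|---|---|
| $t=-a$ | $-8.09$ | $-6.39$ | $-6.39$ | $18.0$ |
| $t=-b$ | $-6.84$ | $-6.84$ | $-4.25$ | $14.7$ |

The two coincidences are exact, since the lines meet at $x_0$ and $x_1$. Each ratio is monotone with nonzero derivative. So $\varrho_1\le\varrho_0\le\varrho_{-1}<\varrho_2$ throughout, and $\varrho_1<\varrho_{-1}$. The only zero of $\varrho_0-\varrho_1$ is a simple zero at $-b$.

Put $s=-b-t\in[0,1]$, and add to $F$ the term

$$G=\Lambda_1(e^{Ls}-1)\big(w-\varrho_0(t)y\big)\big(w-\varrho_{-1}(t)y\big).$$

Extend its coefficients by zero to $[-b,0]$, by constants to $t\le-a$, and by parity to $t>0$. Then $G$ is admissible.

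On $[-a,-b]$, $G$ vanishes on lines $-1$ and $0$, whose restrictions are already strongly convex. On lines $1$ and $2$, the product of the last two factors satisfies the assumptions of (4.7). Choosing first $L$ and then $\Lambda_1$ large makes $\phi_1''$ and $\phi_2''$ positive on this interval. It also makes the jump of $\phi_2'$ at $-b$ positive. The other three jumps at $-b$ are unchanged.

At each of $x_0$ and $x_1$, two factors of $G$ vanish. So $G$ changes none of the first derivatives at these points, except possibly the left $t$-derivative at $x_0$. Assumption (i) still holds, because the right derivative there has the prescribed value.

**Step 2: the interval $[-31,-a]$.** No ratio $\varrho_j$ is constant, so $Q_j=y_j^2+w_j^2$ is positive on $\mathbb R$. For $|t|\ge a$, add

$$\Lambda_2(e^{L_2(|t|-a)}-1)(y^2+w^2).$$

By (4.7), large $L_2$ and $\Lambda_2$ make the four second derivatives positive on $[-31,-a]$, and the four jumps at $-a$ positive. Assumption (i) is again preserved. Lemma 4.1, with $J_0=J_1=[-31,31]$, now yields an admissible polynomial.

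**Step 3: the whole line.** Add $(t/30)^{2N}(y^2+w^2)$ and a correction. Each $Q_j$ is a positive quadratic, so $|tQ_j'|$ and $t^2Q_j''$ are bounded by a constant times $Q_j$. For large $N$, therefore,

$$\big((t/30)^{2N}Q_j\big)''\ge N^2\,30^{-2N}t^{2N-2}Q_j\ge0\quad\text{on }\mathbb R.$$

The correction tends to zero, so $\phi_j''$ stays positive on $[-31,31]$. For $|t|\ge31$ the displayed bound dominates all other terms. Fix $N$ so large that $\phi_0''$ and $\phi_1''$ are positive on $\mathbb R$ and have degree $2N$, with $N\ge4$.

**Step 4: passing to a BFGS run.** Replace the limit data by those of Lemma 3.2, and add a correction so that the gradients at the new $x_0$ and $x_1$ are exact. The matrix $M$ is unchanged. We thus obtain a failing unit run of a polynomial, with four cyclic points.

As $\varepsilon\to0$, the coefficients of the new polynomials $\phi_j''$ tend to those of Step 3, and their degrees remain $2N$. Positivity on $\mathbb R$ with a positive leading coefficient is an open condition among polynomials of a fixed degree. So for small $\varepsilon$, each $\phi_j''$ has a positive lower bound. Together with $\Psi_k'(1)=0$, this is (b).

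The Armijo ratios tend to those in (4.3), so they exceed $0.14$ for small $\varepsilon$. This gives (a). □

## 5 Concluding remarks

Adding variables on which $f$ does not depend extends Theorem 1.2 to higher dimensions. So for every $n\ge4$, the least number of cyclic points of a perfect example is four. Proposition 2.4 shows that the obstruction at six in [2] comes from the regular polygon, and that extra variables do not remove it.

Like Dai's polynomial, ours are linear in one variable and so are unbounded below. If (c) is relaxed to infinite differentiability, one can add a rapidly growing smooth convex function that vanishes on a ball containing the iterates. This makes the level sets bounded and preserves the run, together with (a) and (b) or (b′).

The dimension in Theorem 1.3 is the least possible for bounded iterates. Powell [8] proved that $\liminf\|g_k\|=0$ for twice continuously differentiable functions of two variables with bounded level sets, when each stepsize is the first local minimizer. His theorem is stated for the DFP method and applies to BFGS as well (see [2,3]). A bounded run reduces to this case by changing $f$ outside a large ball.

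Two questions remain open here. One is whether a cycle in three variables can satisfy (b) in full. The other is whether a perfect example can have just three distinct cluster points, one of which would be visited more than once in each cycle.
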